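# Identifiability of the Latent Theme Dictionary Model without Rank Conditions or Sentence Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Process data record the time-stamped actions of a person working on a task. The latent theme dictionary model of Fang and Ying describes such a record as a series of sentences, each assembled from patterns whose probabilities depend on a latent class. The existing identifiability theorem for this model requires rank and parsing conditions, and it requires the sentence boundaries to be observed. We remove these requirements. Keeping only the assumption that no pattern repeats an event, we show that the number of classes, the dictionary and all parameters are identifiable from the unsegmented log if and only if some class uses at least two patterns. When the number of sentences is recorded, there is no exception. We also treat patterns with repeated events, and we give an estimator that is consistent when the number of classes and the dictionary size are unknown. The proof rests on a linear independence result for exponentials of noncommutative polynomials.

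## 1. Introduction

*Process data* are the logs left by people who interact with a computer system: a list of actions, each with the time at which it was taken. In educational assessment they show how an examinee approached a problem, which the final answer does not. A statistical model for such logs should find the recurring action patterns and the groups of people who use them. These findings can be interpreted only if the distribution of the logs determines them.

Several models are available. Xu, Fang and Ying (2020) combined a topic model with Markov transitions, Chen (2020) studied a dynamic choice model, and Tang (2024) used a hidden Markov model governed by latent traits. Wang et al. (2023) split logs into subtasks by a predictive method. Fang and Ying (2020) introduced the latent theme dictionary model (LTDM), which adds order, time and latent classes to the theme dictionary model of Deng, Geng and Liu (2014). Their Theorem 1 proves identifiability under Assumptions A1 and A2 and Conditions C1 and C2, using the tensor theorem of Kruskal (1977); see also Allman, Matias and Rhodes (2009). Their likelihood and proof take the division of each log into sentences as observed, and they list the need for an expert to supply this division as a limitation.

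When the division is known, the sentences of one examinee form a grouped sample. The mixture results of Vandermeulen and Scott (2019) then identify the sentence distribution of each class; Wei and Nguyen (2022) and Vandermeulen and Saitenmacher (2022) give refinements. These results do not apply once the boundaries are erased. Indeed, their conclusion becomes false for general sentence distributions (Example 4). We know of no earlier identifiability theorem for the LTDM on unsegmented logs.

This paper determines exactly when the LTDM is identifiable under Assumption A2 alone. Assumption A1 and Conditions C1 and C2 are not needed, and neither are the sentence boundaries, apart from one degenerate case. We encode the law of a log as a mixture of exponentials of polynomials in noncommuting variables. We separate the components by evaluating them on matrices and using a theorem of Volčič (2020). Each dictionary is then recovered from the longest sentences of its class.

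Section 2 describes the data and Section 3 recalls the model. Section 4 states the results on identifiability and consistency, and Section 5 discusses their scope. The algebraic notation and all proofs are in the appendices.

## 2. Process Data and Sentence Boundaries

Let $\mathcal E$ be a finite set of event types. A *word* is a finite sequence of events, $|u|$ is the length of the word $u$, and $\emptyset$ is the empty word. The *content* of a word is the vector of its event counts. A *pattern* is a nonempty word, and a pattern of length $l$ is an $l$-*gram*.

An examinee produces $K$ sentences $E_1,\dots,E_K$, some of which may be empty. Their concatenation is $e_{1:N}=(e_1,\dots,e_N)$, with time stamps $0<t_1<\dots<t_N$. We distinguish three observations.

- The *segmented record* consists of $K$, the sentences and the time stamps.
- The *raw log* is $(e_{1:N},t_{1:N})$.
- The *event string* is $e_{1:N}$.

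**Example 1.** Suppose the available patterns are $a$, $b$ and $ab$. The event string $ab$ may be a single pattern, two patterns in one sentence, or two sentences. In each case any number of empty sentences may also have occurred.

## 3. Latent Theme Dictionary Model

An examinee belongs to class $z=j\in\{1,\dots,J\}$ with probability $\pi_j>0$. Class $j$ has a speed $\lambda_j>0$ and pattern probabilities $\theta_j=(\theta_{jw})$ in $[0,1]$. Its dictionary $\mathcal D_j=\{w:\theta_{jw}>0\}$ is finite. The full dictionary is $\mathcal D=\bigcup_j\mathcal D_j$, of size $v_D$.

The number of sentences $K$ is Poisson with mean $\kappa>0$, independently of $z$. Given $z=j$ and $K$, the sentences are independent. To form one, each $w\in\mathcal D_j$ is selected independently with probability $\theta_{jw}$, and the selected patterns are concatenated in uniformly random order. Thus

$$
P(E\mid z=j)=\sum_{S}\frac1{n_S!}\prod_{w\in S}\theta_{jw}\prod_{w\in\mathcal D_j\setminus S}(1-\theta_{jw}), \tag{1}
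$$

where $S$ runs over the sequences of distinct patterns of $\mathcal D_j$ with concatenation $E$, and $n_S$ is the number of patterns in $S$. Given the class and the sentences, the gaps between events are independent exponential variables with rate $\lambda_j$.

By convention every $\mathcal D_j$ is nonempty, since a class that never acts has no observable speed. Classes with the same pair $(\theta_j,\lambda_j)$ are merged. The parameter is

$$
\Theta=(\kappa,Q),\qquad Q=\sum_{j=1}^J\pi_j\,\delta_{(\theta_j,\lambda_j)}.
$$

It specifies $J$, the dictionaries and all numerical parameters up to the labelling of classes. We write $\overline{\mathfrak P}$ for the set of all such parameters, with no bound on $J$, $v_D$ or the pattern lengths.

## 4. Identifiability

We keep one assumption of Fang and Ying (2020), under its original name.

**A2.** No event occurs twice within a single pattern of $\mathcal D$.

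Different patterns may overlap in any way, and one pattern may be a concatenation of others. Let $\mathfrak P\subset\overline{\mathfrak P}$ be the set of parameters satisfying A2. A star marks the true parameter.

**Definition 1.** The parameter $\Theta^*$ is *identifiable* in a set $\mathfrak Q$ from a given observation if no other $\Theta'\in\mathfrak Q$ gives that observation the same distribution.

The competitor $\Theta'$ may have more classes and a larger dictionary than $\Theta^*$.

**Theorem 1.** *Let $\Theta^*\in\mathfrak P$.*

*(a) $\Theta^*$ is identifiable in $\mathfrak P$ from the raw log if and only if $|\mathcal D_j^*|\ge2$ for at least one class $j$.*

*(b) $\Theta^*$ is always identifiable in $\mathfrak P$ from the raw log together with $K$. In particular, it is always identifiable from the segmented record.*

*(c) If $|\mathcal D_j^*|\ge2$ for some $j$, then within $\mathfrak P$ the distribution of the event string determines $\kappa^*$ and $\sum_j\pi_j^*\delta_{\theta_j^*}$.*

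Part (b) contains Theorem 1 of Fang and Ying (2020). For comparison, their Condition C1 requires three disjoint sets of 1-grams with full-rank matrices of odds whenever several classes share a speed. It therefore allows at most $|\mathcal E|/3$ classes in such a group, and these classes must differ in their 1-gram probabilities. Theorem 1 allows any number of classes, and it does not require any 1-gram to be present.

The exception in (a) is mild. If each class has a single pattern, the proof shows that $J$, the dictionaries, the weights, the speeds and the products $\kappa\theta_{jw}$ are still determined.

**Example 2.** The fourth simulation setting of Fang and Ying (2020) has five classes with a common speed. Two of them differ only in their use of the patterns $[1\ 2]$ and $[2\ 3]$. Condition C1 fails, and the setting is described there as non-identifiable. However, it satisfies A2, so by Theorem 1 it is identifiable, even from the raw log. The merging of the two classes reported in that experiment is therefore not caused by non-identifiability.

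Assumption A2 can also be dropped when no pattern is certain to occur.

**Theorem 2.** *Let $\Theta^*\in\overline{\mathfrak P}$ have $\theta^*_{jw}<1$ for all $j$ and $w$.*

*(a) $\Theta^*$ is identifiable in $\overline{\mathfrak P}$ from the segmented record.*

*(b) If each $\mathcal D_j^*$ contains at least two 1-grams, then $\Theta^*$ is identifiable in $\overline{\mathfrak P}$ from the raw log.*

Part (a) is the known grouped-sample argument followed by a short recursion. Part (b) needs the tools behind Theorem 1. The next example shows that A2 and the restriction $\theta_{jw}<1$ cannot both be removed.

**Example 3.** Take one class, with all pattern probabilities equal to one. The dictionaries $\{a,bab\}$ and $\{b,aba\}$ both produce the sentences $abab$ and $baba$ with probability $1/2$ each.

We turn to estimation from $m$ independent raw logs. Fix $0<c<1$. Let $\mathfrak P_c$ consist of the parameters in $\mathfrak P$ with $\kappa,\lambda_j\in[c,1/c]$ and $\max_w\theta_{jw}\ge c$ for all $j$. Let $B_1,B_2,\dots$ enumerate the events $\{e_{1:N}=u,\ t_1\le q_1,\dots,t_{|u|}\le q_{|u|}\}$, with $u$ a word and the $q_i$ rational. Then

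$$
\rho(P,P')=\sum_{r\ge1}2^{-r}\,|P(B_r)-P'(B_r)|
$$

is a metric on distributions of raw logs. Write $P_\Theta$ for the model distribution and $\mathbb P_m$ for the empirical one. Let $\hat\Theta$ minimize $J+v_D$ over

$$
\{\Theta\in\mathfrak P_c:\ \rho(P_\Theta,\mathbb P_m)\le m^{-1/4}\},
$$

and define it arbitrarily if this set is empty. Minimum-distance selection is a standard device for mixtures; see Chen and Kalbfleisch (1996).

**Theorem 3.** *Suppose that $\Theta^*\in\mathfrak P_c$ and $|\mathcal D_j^*|\ge2$ for some $j$. As $m\to\infty$,*

$$
P(\hat J=J^*,\ \hat{\mathcal D}=\mathcal D^*)\to1.
$$

*After relabelling the classes, $\hat\kappa$, $\hat\pi_j$, $\hat\theta_j$ and $\hat\lambda_j$ converge in probability to their true values.*

## 5. Discussion

We have shown that the LTDM does not need rank conditions or a prior segmentation in order to be identified. Under A2, the raw logs determine the whole model unless every class has just one pattern.

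The argument also covers a Poisson mean $\kappa_j$ that varies by class. Proposition 1 and Step 2 of the proof of Theorem 1 never use a common mean. Under A2, the means $\kappa_j$ are therefore identifiable from raw logs when every class has at least two patterns.

Three questions remain open. First, our treatment of raw logs uses the Poisson law of $K$. Second, when patterns repeat events, we do not know whether the two 1-grams in Theorem 2(b) can be replaced by the condition of Theorem 1(a). Third, Theorem 3 provides neither a convergence rate nor an efficient algorithm.

## Appendix A: Word Polynomials and Borders

A *polynomial* is a finite complex linear combination $f=\sum_u f[u]\,u$ of words. Multiplication is concatenation, and the empty word is the unit. A *series* is defined in the same way without finiteness. The *words of* $f$ are those with $f[u]\ne0$, and $\deg f$ is their greatest length. We call $f$ *homogeneous* if its words all have the same length, and we write $f^{\rm top}$ for the homogeneous part of highest degree.

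For nonzero homogeneous $A$ and $B$, we have $(AB)[uv]=A[u]B[v]$ whenever $|u|=\deg A$. So the words of $AB$ are exactly the concatenations of a word of $A$ and a word of $B$. It follows that $(fg)^{\rm top}=f^{\rm top}g^{\rm top}$ and that there are no zero divisors.

We also need the following standard fact. For nonzero homogeneous polynomials,

$$
AB=A'B',\ \deg A\le\deg A'\quad\Longrightarrow\quad A'=AC,\ B=CB'\ \text{ for some homogeneous } C. \tag{2}
$$

To see this, fix a word $v$ of $B'$ and put $C=\sum_u (B[uv]/B'[v])\,u$. Comparing the coefficients of words ending in $v$ gives $A'=AC$. Cancelling $A$ then gives $B=CB'$.

**Definition 2.** A nonzero homogeneous polynomial $T$ is *bordered* if $T=CV=UC$ for homogeneous $C,U,V$ with $0<\deg C<\deg T$. Otherwise it is *unbordered*.

For a finite set $A$ of patterns, let $\langle A\rangle$ be the average of the concatenations of its elements over all $|A|!$ orderings. The empty set gives $1$. The sentence law (1) is the polynomial

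$$
F_j=\sum_{A\subseteq\mathcal D_j}\ \prod_{w\in A}\theta_{jw}\prod_{w\in\mathcal D_j\setminus A}(1-\theta_{jw})\ \langle A\rangle.
$$

For $w\in\mathcal D_j$ put $\psi_{jw}=(1-\theta_{jw})/\theta_{jw}$, and let $\beta_j=\kappa\prod_{w\in\mathcal D_j}\theta_{jw}$. Define

$$
H_j=\kappa\,(F_j-F_j[\emptyset])=\beta_j\sum_{B\subsetneq\mathcal D_j}\Big(\prod_{w\in B}\psi_{jw}\Big)\langle\mathcal D_j\setminus B\rangle. \tag{3}
$$

Then $H_j^{\rm top}=\beta_j\langle\mathcal D_j\rangle$. Writing $\|H_j\|$ for the sum of the coefficients, we have $\kappa(F_j-1)=H_j-\|H_j\|$.

In class $j$, the law of the event string is the series

$$
\sum_{k\ge0}e^{-\kappa}\frac{\kappa^k}{k!}F_j^k=e^{-\|H_j\|}\exp(H_j).
$$

Hence, for a word $u$ of length $N\ge1$, the raw log has density

$$
p(u,t_{1:N})=\sum_{j=1}^J\pi_j\,e^{-\|H_j\|}\,\exp(H_j)[u]\ \lambda_j^N e^{-\lambda_jt_N}. \tag{4}
$$

For general sentence laws, the components of such a mixture cannot be separated.

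**Example 4.** For $S\subseteq\{0,1,2\}$ let $p_S(x)=\prod_{i\in S}(x+i)$ and $q_S(x)=\prod_{i\notin S}(x+i)$. Then $F_S=p_S(a)\,b\,q_S(a)/6$ is a probability law on words in two events $a,b$. For $k\ge1$,

$$
F_S^k=6^{-k}\,p_S(a)\ b\,\{a(a+1)(a+2)\,b\}^{k-1}\ q_S(a),
$$

and the middle factor does not depend on $S$. Direct expansion shows that the commutative polynomials $R_S=p_S(x)q_S(y)$ satisfy

$$
R_{\{0\}}+R_{\{2\}}+R_{\{0,1\}}+R_{\{1,2\}}=2R_{\{1\}}+2R_{\{0,2\}}.
$$

The same relation therefore holds among the $F_S^k$ for every $k$. An equal mixture of four classes and an equal mixture of two other classes thus give the same law of event strings. The top parts here are multiples of $aba^2$ and $a^2ba$, which are bordered.

## Appendix B: Proofs

We begin with three lemmas. The first is quoted, and the other two are proved at the end of this appendix. For a tuple $X=(X_e)_{e\in\mathcal E}$ of complex $n\times n$ matrices, $f(X)$ denotes the result of substituting $X_e$ for each event $e$.

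**Lemma 1** (Volčič, 2020, Corollary 4.4)**.** *Let $f$ and $g$ be polynomials. If $f(X)$ and $g(X)$ have the same eigenvalues for every $n$ and every $X$, then $f\xi=\xi g$ for some nonzero polynomial $\xi$.*

Shamovich and Volčič (2025) study this relation further.

**Lemma 2.** *Let $H_1,\dots,H_R$ be distinct nonzero polynomials with nonnegative coefficients and zero constant term. Suppose that $\sum_jc_j\exp(H_j)$ is a constant series, for real numbers $c_j$. If $H_1^{\rm top}$ is unbordered, then $c_1=0$.*

**Lemma 3.** *Let $D$ and $D'$ be nonempty sets of patterns satisfying A2.*

*(i) $\langle D\rangle$ is unbordered.*

*(ii) If $\langle D\rangle=\langle D'\rangle$, then $D=D'$.*

*(iii) For each $l$, the polynomials $\langle D\setminus\{w\}\rangle$ with $w\in D$ and $|w|=l$ are linearly independent.*

Lemma 2 separates the classes as follows.

**Proposition 1.** *Let $\Theta^*,\Theta'\in\overline{\mathfrak P}$, and suppose that every $\langle\mathcal D_j^*\rangle$ is unbordered. If the two parameters give the raw log the same law, then*

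$$
\sum_j\pi_j^*\,\delta_{(H_j^*,\lambda_j^*)}=\sum_j\pi_j'\,\delta_{(H_j',\lambda_j')}. \tag{5}
$$

*If they give the event string the same law, then (5) holds with the speeds omitted.*

*Proof.* Let $\Delta(H,\lambda)$ be the mass of $(H,\lambda)$ on the left of (5) minus its mass on the right. The densities (4) are continuous, so they agree everywhere. The functions $t\mapsto e^{-\lambda t}$ are linearly independent. Hence, for each fixed $\lambda$, the series

$$
\sum_H\Delta(H,\lambda)\,e^{-\|H\|}\exp(H)
$$

has coefficient zero at every nonempty word. Lemma 2 gives $\Delta(H_j^*,\lambda_j^*)=0$ for all $j$. These atoms carry total mass one, so (5) follows. For event strings, apply the same argument with no grouping by $\lambda$. ∎

### Proof of Theorem 1

We first match the classes, then recover each class from its polynomial $H$, and finally deduce the three statements.

**Step 1: matching the classes.** Suppose that $\Theta'\in\mathfrak P$ gives the raw log the same law as $\Theta^*$. By Lemma 3(i) and Proposition 1, equation (5) holds.

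**Step 2: recovering one class.** Suppose that $(\kappa,\theta)$ and $(\kappa',\theta')$ have dictionaries $D$ and $D'$ satisfying A2 and give the same polynomial (3). Their top parts agree, so $\beta\langle D\rangle=\beta'\langle D'\rangle$. Summing coefficients gives $\beta=\beta'$, and Lemma 3(ii) gives $D=D'$.

If $D=\{w\}$, then $H=\kappa\theta_w w$, so $\kappa\theta_w=\kappa'\theta_w'$.

If $|D|\ge2$, we claim that $(\kappa,\theta)=(\kappa',\theta')$. Suppose that $\psi\ne\psi'$, and let $l$ be the least length of a pattern with $\psi_w\ne\psi_w'$. Let $d=\sum_{w\in D}|w|$, so that $l<d$. The part of (3) of degree $d-l$ comes from the sets $B$ of total length $l$. If such a set has two or more elements, they are all shorter than $l$, and it contributes equally under both parameters. What remains is

$$
\sum_{w\in D,\ |w|=l}(\psi_w-\psi_w')\,\langle D\setminus\{w\}\rangle=0.
$$

This contradicts Lemma 3(iii). Hence $\theta=\theta'$, and $\beta=\beta'$ then gives $\kappa=\kappa'$.

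In both cases, for a fixed $\kappa$, the map $\theta\mapsto H$ is injective under A2.

**Step 3: conclusion.** Suppose that some true class has at least two patterns. By (5) its polynomial equals that of a class of $\Theta'$, so Step 2 gives $\kappa'=\kappa^*$. Injectivity and (5) then give $Q'=Q^*$.

If instead every true class has one pattern, replacing $(\kappa,\theta_j)$ by $(2\kappa,\theta_j/2)$ changes no $H_j$. It therefore leaves the law of the raw log unchanged. This proves (a).

If $K$ is observed, its law gives $\kappa'=\kappa^*$, and (5) again gives $Q'=Q^*$. This proves (b). Part (c) follows as in (a) from the last statement of Proposition 1. ∎

### Proof of Theorem 2

**Step 1: the sentence law determines $\theta$.** Suppose that $\theta$ and $\theta'$ give the same sentence law $F$, and that all $\theta_w<1$. Then $F[\emptyset]=\prod_w(1-\theta_w)>0$, so all $\theta_w'<1$ as well. Put $\varphi_w=\theta_w/(1-\theta_w)$ for every nonempty word $w$. By (1), for $u\ne\emptyset$,

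$$
\frac{F[u]}{F[\emptyset]}=\varphi_u+\sum_{k\ge2}\frac1{k!}\sum_{u=w_1\cdots w_k}\varphi_{w_1}\cdots\varphi_{w_k},
$$

where the $w_i$ are distinct nonempty words. The double sum involves only words shorter than $u$. Induction on $|u|$ gives $\theta=\theta'$.

**Step 2: part (a).** Let $\Theta'$ give the segmented record the same law as $\Theta^*$. The law of $K$ gives $\kappa'=\kappa^*$. Fix $\lambda$, and let $c_F$ be the difference between the weights that the two parameters give to the pair $(F,\lambda)$. Separating the speeds as in Proposition 1, we obtain

$$
\sum_Fc_F\,F[u_1]\cdots F[u_k]=0
$$

for all $k\ge1$ and all nonempty words $u_i$.

The finitely many laws $F$ involved have distinct nonzero restrictions to the nonempty words. We can therefore choose real numbers $y_u$ such that the values $L(F)=\sum_{u\ne\emptyset}y_uF[u]$ are distinct and nonzero. Then $\sum_Fc_FL(F)^k=0$ for all $k\ge1$, and the Vandermonde determinant gives $c_F=0$ for all $F$. Step 1 now gives $Q'=Q^*$.

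**Step 3: part (b).** Consider a true class with parameters $(\kappa,\theta)$, sentence law $F$ and dictionary $D$, and let $a\ne b$ be 1-grams in $D$. Let $Z$ be a concatenation of the other patterns. Both $aZb$ and $bZa$ are words of $\langle D\rangle$, and their prefixes of length $i$ have different contents whenever $0<i<\deg\langle D\rangle$.

All words of $\langle D\rangle$ have the same content. So in any homogeneous factorization $\langle D\rangle=CV$, all words of $C$ have the same content. This rules out $0<\deg C<\deg\langle D\rangle$. Thus $\langle D\rangle$ is unbordered, and (5) holds for any $\Theta'$ with the same law of raw logs.

Suppose now that $(\kappa',\theta')$, with dictionary $D'$ and sentence law $F'$, has the same polynomial $H$ as this class. Then $\kappa(F-1)=\kappa'(F'-1)$. Substituting complex numbers $x_e$ for the events gives

$$
\kappa\Big\{\prod_{w\in D}(1-\theta_w+\theta_wx^w)-1\Big\}=\kappa'\Big\{\prod_{w\in D'}(1-\theta_w'+\theta_w'x^w)-1\Big\},
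$$

where $x^w$ is the product of the $x_e$ along $w$.

Pick $v\in D'$. After exchanging $a$ and $b$ if necessary, $v$ contains an event $e\ne a$. Set $x_a=-(1-\theta_a)/\theta_a$, which is nonzero. Set all variables other than $x_a$ and $x_e$ to one, and choose $x_e\in\mathbb C$ so that $1-\theta_v'+\theta_v'x^v=0$. Both products vanish, so $\kappa=\kappa'$. Then $F=F'$, and Step 1 gives $\theta=\theta'$. Together with (5), this gives $\Theta'=\Theta^*$. ∎

### Proof of Theorem 3

We have $\mathbb E\,\rho(\mathbb P_m,P_{\Theta^*})\le m^{-1/2}$. By Markov's inequality, the event $\Omega_m=\{\rho(\mathbb P_m,P_{\Theta^*})\le m^{-1/4}\}$ has probability tending to one. On $\Omega_m$ the true parameter is feasible. Hence $\rho(P_{\hat\Theta},P_{\Theta^*})\le2m^{-1/4}$, and $\hat\Theta$ belongs to

$$
\mathcal K=\{\Theta\in\mathfrak P_c:\ J+v_D\le J^*+v_D^*\}.
$$

Only finitely many patterns satisfy A2, so all the measures $Q$ live on one compact set. Give them the weak topology. The support size $J$ and the count $v_D=\#\{w:\int\theta_w\,dQ>0\}$ are lower semicontinuous, so $\mathcal K$ is compact. Each $P_\Theta(B_r)$ is the $Q$-integral of a jointly continuous function of $(\kappa,\theta,\lambda)$. Therefore $\Theta\mapsto\rho(P_\Theta,P_{\Theta^*})$ is continuous on $\mathcal K$.

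By Theorem 1(a), this function vanishes only at $\Theta^*$. It is thus bounded away from zero outside any neighbourhood of $\Theta^*$, and $\hat\Theta\to\Theta^*$ in probability.

In a small enough neighbourhood, $J\ge J^*$ and $\mathcal D\supseteq\mathcal D^*$. Membership in $\mathcal K$ forces equality in both. Finally, weak convergence to $Q^*$ of measures with exactly $J^*$ atoms implies convergence of the atoms and their weights. ∎

### Proof of Lemma 2

Put $H_0=0$ and choose $c_0$ so that $\sum_{j=0}^Rc_j\exp(H_j)=0$. Let $h_j(\tau)$ be the result of substituting one scalar $\tau$ for every event in $H_j$. Since the coefficients are nonnegative, $\deg h_j=\deg H_j\ge1$ for $j\ge1$.

The series $\exp(H_j)$ converges absolutely at every matrix tuple, being dominated by $e^{h_j(\max_e\|X_e\|)}$. Hence

$$
\sum_{j=0}^Rc_j\exp(H_j(X))=0\quad\text{for all }X. \tag{6}
$$

For each matrix size $n$, let $\chi_j(s,X)=\det(sI-H_j(X))$.

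**Step 1: $\chi_j$ is irreducible in $\mathbb C[s,X]$ for $j\ge1$.** Facts of this kind are standard for generic matrices, and a direct proof is short. The irreducible factors of $\chi_j$ may be taken monic in $s$. Simultaneous conjugation of the $X_e$ permutes these factors. Since $GL_n(\mathbb C)$ is connected, it fixes each of them.

Now set every $X_e$ equal to $\operatorname{diag}(\tau_1,\dots,\tau_n)$. Then $\chi_j$ becomes $\prod_i(s-h_j(\tau_i))$, a product of distinct irreducible polynomials. An irreducible factor of $\chi_j$ becomes a nonempty subproduct that is invariant under permutations of the $\tau_i$. It therefore has degree $n$ in $s$ and equals $\chi_j$.

**Step 2: reduction to equal spectra.** Let $\mathcal J$ be the set of $j$ such that $\chi_j=\chi_1$ for every $n$. Note that $0\notin\mathcal J$. We show that

$$
\sum_{j\in\mathcal J}c_jH_j^k=0\qquad\text{for all }k\ge0. \tag{7}
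$$

If $\chi_j\ne\chi_1$ at one size, then padding the matrices with zeros shows that they differ at all larger sizes. Take $n$ so large that $\chi_j\ne\chi_1$ for all $j\notin\mathcal J$. By Step 1, the resultant in $s$ of $\chi_1$ and each such $\chi_j$ is a nonzero polynomial in $X$. So is the discriminant of each $\chi_j$ with $j\ge1$. Thus, for $X$ in a dense set:

- each $H_j(X)$ with $j\ge1$ has $n$ distinct eigenvalues;
- $H_1(X)$ shares no eigenvalue with $H_j(X)$ for $j\notin\mathcal J$.

Fix such an $X$. For $\tau$ in a small disc around $1$, the matrix $H_j(\tau X)$ has holomorphic eigenvalues $\mu_{ji}(\tau)$ and spectral projections $\Pi_{ji}(\tau)$. For $j=0$ there is the single eigenvalue $0$, with projection $I$. For $j\in\mathcal J$, label the eigenvalues so that $\mu_{ji}=\mu_{1i}$.

Let $\mathbb K$ be the field generated over $\mathbb C(\tau)$ by all the $\mu_{ji}$. It is a finite extension, so it is closed under differentiation and is the field of meromorphic functions on a compact Riemann surface. By Lagrange interpolation it contains the entries of the $\Pi_{ji}$. Equation (6) becomes

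$$
\sum_{j,i}c_j\,e^{\mu_{ji}(\tau)}\,\Pi_{ji}(\tau)=0. \tag{8}
$$

No two of the functions $\mu_{ji}$ differ by a nonzero constant. Indeed, suppose that $\mu_{ji}-\mu_{j'i'}\equiv\gamma$. The resultant in $s$ of $\chi_j(s+\gamma,\tau X)$ and $\chi_{j'}(s,\tau X)$ is a polynomial in $\tau$ that vanishes on the disc, and hence also at $\tau=0$. There the two polynomials are $(s+\gamma)^n$ and $s^n$, so $\gamma=0$.

A classical argument now shows that the exponentials of the distinct functions $\mu_{ji}$ are linearly independent over $\mathbb K$. Take a shortest nontrivial relation and divide it by its first term. This gives $1+\sum_lb_le^{\eta_l}=0$, with nonzero $b_l\in\mathbb K$ and nonconstant $\eta_l\in\mathbb K$. Differentiation gives a shorter relation, which must be trivial, so $db_l/b_l=-d\eta_l$. On the Riemann surface the left side has only simple poles. The nonconstant function $\eta_l$ has a pole, where the right side has a pole of order at least two. This is a contradiction.

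The coefficient of $e^{\mu_{1i}}$ in (8) therefore vanishes, that is, $\sum_{j\in\mathcal J}c_j\Pi_{ji}=0$. Multiply by $\mu_{1i}^k$, sum over $i$ and put $\tau=1$. We obtain $\sum_{j\in\mathcal J}c_jH_j(X)^k=0$. By continuity this holds for all $X$ of every large size.

A polynomial $f$ that vanishes on all such tuples is zero. To see this, take a word $u=e_1\cdots e_l$. Let $X_e$ have ones in the positions $(i,i+1)$ with $e_i=e$ and zeros elsewhere. The $(1,l+1)$ entry of $f(X)$ is then $f[u]$. This proves (7).

**Step 3: if $j\in\mathcal J$ and $H_j^{\rm top}=H_1^{\rm top}$, then $j=1$.** Write $T=H_1^{\rm top}$ and $d=\deg T$. By Lemma 1 there is a nonzero $\xi$ with $H_1\xi=\xi H_j$. Choose one of least degree. We use division with remainder, as in Cohn's weak algorithm (Cohn, 2006, Chapter 2).

Consider any nonzero solution $(x,y)$ of

$$
H_1x=yH_j. \tag{9}
$$

Then $\deg x=\deg y$ and $Tx^{\rm top}=y^{\rm top}T$. If $\deg y\ge d$, then (2) gives $y^{\rm top}=TC$ and $x^{\rm top}=CT$ for some $C$. The pair $(x-CH_j,\ y-H_1C)$ again solves (9), and it is zero or has lower degree. Starting from $(\xi,\xi)$ and repeating, we obtain a polynomial $\zeta$ with

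$$
\xi=\zeta H_j+x_0=H_1\zeta+y_0,
$$

where $(x_0,y_0)$ solves (9) and is zero or has degree less than $d$. There are three cases.

1. If $x_0=y_0=0$, then $H_1\zeta=\zeta H_j$ with $\zeta\ne0$ and $\deg\zeta<\deg\xi$. This contradicts the choice of $\xi$.
2. If $0<\deg y_0<d$, apply (2) to $y_0^{\rm top}T=Tx_0^{\rm top}$. It gives $T=y_0^{\rm top}C=Cx_0^{\rm top}$ with $0<\deg C<d$. This is impossible because $T$ is unbordered.
3. If $x_0$ and $y_0$ are nonzero constants, the top parts in (9) show that they are equal. Hence $H_1=H_j$, and so $j=1$.

**Step 4: conclusion.** For $j\in\mathcal J$, the case $n=1$ gives $h_j=h_1$, so $\deg H_j=d$. Write $T_j=H_j^{\rm top}$. The part of (7) of degree $kd$ is $\sum_{j\in\mathcal J}c_jT_j^k=0$.

By Step 3, there is a linear functional $L$ on the homogeneous polynomials of degree $d$ such that $L(T_j)\ne L(T_1)$ for all $j\in\mathcal J\setminus\{1\}$. Applying $L$ to each of the $k$ consecutive blocks of length $d$ gives $\sum_{j\in\mathcal J}c_jL(T_j)^k=0$ for all $k\ge0$. The Vandermonde determinant gives $c_1=0$. ∎

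### Proof of Lemma 3

Let $n=|D|$ and $d=\sum_{w\in D}|w|$.

**Part (i).** Suppose that $\langle D\rangle=CV=UC$ with $0<i=\deg C<d$. All words of $\langle D\rangle$ have the same content, so all words of $C$ have a common content $\nu$. The first $i$ events and the last $i$ events of any word of $\langle D\rangle$ therefore have content $\nu$.

Take any ordering $w_1,\dots,w_n$ of $D$, and write $i=|w_1\cdots w_{k-1}|+r$ with $1\le r\le|w_k|$. Compare the first $i$ events of $w_1\cdots w_n$ with the last $i$ events of $w_n\cdots w_1$. It follows that the first $r$ and the last $r$ events of $w_k$ have the same content. In particular, the first event of $w_k$ occurs among its last $r$ events, and A2 forces $r=|w_k|$. So in every ordering a pattern ends exactly at position $i$.

Fix one ordering and its index $k$. Since $i<d$, we have $k<n$. Let $u$ be any of the first $k$ patterns and $v$ any of the others. Let $Y$ be a concatenation of the first $k$ patterns with $u$ omitted. In an ordering that begins with $Yvu$, the position $i=|Y|+|u|$ lies strictly between $|Y|$ and $|Y|+|v|+|u|$. It must therefore equal $|Y|+|v|$, and so $|u|=|v|$. Hence all patterns in $D$ have the same length.

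Now $w_1\cdots w_k$ is a word of $C$. Exchanging $w_1$ and $w_n$ in the ordering shows that $w_{k+1}\cdots w_{n-1}w_1$ is a word of $V$. So $w_1\cdots w_{n-1}w_1$ is a word of $\langle D\rangle$. This is impossible, because a word of $\langle D\rangle$ cut into blocks of the common length shows each pattern exactly once.

**Part (ii).** We first recover $n$, using a well-known rule for ordering concatenations. Identify the events with distinct digits in base $q=|\mathcal E|+1$, and let $\operatorname{val}(u)$ be the integer with digit string $u$. Put $\sigma(u)=\operatorname{val}(u)/(q^{|u|}-1)$. Expanding $\operatorname{val}(uv)$ and $\operatorname{val}(vu)$ shows that $uv<vu$ lexicographically if and only if $\sigma(u)<\sigma(v)$.

Distinct patterns satisfying A2 cannot have $uv=vu$. This is clear for equal lengths. Otherwise the longer pattern would both begin and end with the shorter one, and so would repeat an event. Thus $\sigma$ is injective on $D$.

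Exchanging two adjacent patterns that are out of $\sigma$-order makes the concatenation strictly smaller. So the least word of $\langle D\rangle$ comes from exactly one ordering, and its coefficient is $1/n!$. It follows that $|D'|=n$. The case $n=1$ is immediate, so assume $n\ge2$.

Let $\alpha(y)$ be the number of patterns in $D$ that have $y$ as a prefix, and define $\alpha'(y)$ likewise for $D'$. The probability that a word drawn from $\langle D\rangle$ begins with a nonempty word $u$ is

$$
\frac{\alpha(u)}n+\sum_{k=1}^{n-1}\ \sum_{u=w_1\cdots w_ky}\frac{\alpha(y)-\#\{i\le k:\ y\text{ is a prefix of }w_i\}}{n(n-1)\cdots(n-k)}, \tag{10}
$$

where $w_1,\dots,w_k\in D$ are distinct and $y\ne\emptyset$.

Suppose that $D\ne D'$. Let $v$ be a shortest pattern belonging to exactly one of them, say $v\in D\setminus D'$. For $|u|\le|v|$, all the $w_i$ in (10) are shorter than $v$, and $|y|<|u|$. Induction on $|u|$ therefore gives $\alpha(u)=\alpha'(u)$ for $|u|\le|v|$.

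Let $e$ be the first event of some pattern in $D\setminus\{v\}$, and let $M\ge1$ be the number of patterns in $D\setminus\{v\}$ that begin with $e$. Apply (10) to $u=ve$. The double sums for $D$ and $D'$ agree except for the term $k=1$, $w_1=v$, $y=e$, which occurs only for $D$. Hence

$$
\alpha'(ve)-\alpha(ve)=\frac{M}{n-1}.
$$

The left side is an integer, so $M=n-1$ and some $v'\in D'$ begins with $ve$. By A2 applied to $v'$, the event $e$ does not occur in $v$. By A2 applied to the other patterns of $D$, every word of $\langle D\rangle$ then contains $e$ exactly $n-1$ times.

On the other hand, $\alpha'(e)=\alpha(e)=n-1$ patterns of $D'$ begin with $e$. The pattern $v'$ is not among them, and it also contains $e$. So every word of $\langle D'\rangle$ contains $e$ at least $n$ times, a contradiction.

**Part (iii).** Let $u<v$ be patterns in $D$ of length $l$. Take an ordering that gives the least word of $\langle D\setminus\{u\}\rangle$, and replace the pattern $v$ in it by $u$. The result is a strictly smaller word, and it is a word of $\langle D\setminus\{v\}\rangle$. The polynomials in question thus have pairwise distinct least words, so they are linearly independent. ∎
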